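# UNIVERSALITY AND HARDNESS OF TWO TYPES OF WEIGHTED CENTRAL PATHS IN SEMIDEFINITE PROGRAMMING FOR SUITABLE WELL-CONDITIONED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted central paths can be defined by symmetrizing a product of square roots or of Cholesky factors. For weights near a multiple of the identity they are unique and, under strict complementarity, analytic in $\sqrt\mu$. We ask which curves the same equations can describe for other well-conditioned weights. Fix a rational $\kappa>3$. For suitable weights with eigenvalues $1$ and $\kappa$, and suitable strictly complementary problems, both systems approximate any prescribed smooth system $F(\mu,z)=0$ on a cube. Within this class, a unique path can converge with order $\mu^{1/q}$ for any odd $q\ge3$, if real data are allowed. For rational data, approximating a weighted center is PPAD-hard, deciding its uniqueness is coNP-hard, and approximating the limit of a nonsingular analytic branch is PSPACE-hard.

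*Mathematics Subject Classification.* Primary 90C51, 90C22; Secondary 68Q17.

*Key words and phrases.* Semidefinite programming; weighted central path; analyticity; universality; computational complexity.

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$. Data $A^1,\dots,A^m,C\in S^n$ and $b\in\mathbb R^m$ determine the pair of problems

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A^i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_iA^iy_i+S=C,\quad S\succeq0.\tag{2}$$

Given a weight $W\succ0$ and $\mu>0$, a *weighted center* is a solution of

$$A^i\bullet X=b_i+\mu\triangle b_i\ \ (i=1,\dots,m),\qquad X\succ0,\tag{3}$$

$$\sum_iA^iy_i+S=C+\mu\triangle C,\qquad S\succ0,\tag{4}$$

$$\Phi_j(X,S)=\sqrt\mu\,W,\tag{5}$$

where $j\in\{1,2\}$ and

$$\Phi_1(X,S)=\tfrac12\big(X^{1/2}S^{1/2}+S^{1/2}X^{1/2}\big),\qquad \Phi_2(X,S)=\tfrac12\big(U_S^TL_X+L_X^TU_S\big).$$

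Here $X=L_XL_X^T$ and $S=U_SU_S^T$ are the lower and the upper Cholesky factorization.

Monteiro and Zanjácomo [14] showed that such equations define a unique path when $W$ is near a multiple of $I$. Trnovská [16] proved that, if a strictly complementary solution exists, this path is analytic in $\sqrt\mu$ at $\mu=0$. Her theorem covers condition numbers below $(3\sqrt{2n}+1)/(3\sqrt{2n}-1)$. Related results for $X^{1/2}SX^{1/2}$ and $L_X^TSL_X$ appear in [8, 10].

Two families are known to need no bound on the condition number. One comes from $XS+SX$ [11, 13, 15], and the other from the Cholesky symmetrization with diagonal weights [2, 3]. Without strict complementarity, other fractional powers of $\mu$ occur. They are studied in [1] for the central path and in [12] for the paths of $XS+SX$.

We ask how complicated the solution set of (3)–(5) can be when the problem is easy and the weight has a fixed, moderate condition number. Let $\kappa>3$ be rational. We consider linear objectives over a box described with redundant constraints, and particular weights with eigenvalues $1$ and $\kappa$. Our main result, Theorem 3.1, says that after an exact elimination of variables, (3)–(5) can be arbitrarily close to any smooth system on a cube. Within this class of instances, and for both symmetrizations, we deduce the following.

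- With real data, a unique path can converge with order $\mu^{1/q}$, for any odd $q\ge3$, despite strict complementarity (Theorem 4.1).
- Locating a weighted center to constant accuracy is PPAD-hard, and deciding uniqueness is coNP-hard (Theorem 4.2).
- A unique path can oscillate exponentially often while $\mu$ is halved once. If other branches are allowed, approximating the limit of a nonsingular analytic branch is PSPACE-hard (Theorem 4.3).

We know of no earlier universality or hardness theorem for these paths. Steering a central path by repeated redundant constraints is an idea of Deza, Nematollahi, Peyghami and Terlaky [5]. Goldberg, Papadimitriou and Savani [7] proved PSPACE-hardness for endpoints of homotopy methods for fixed points and games. Our reductions start from results of [4] and [6].

### 1.1. Notation

We write $A\bullet B=\operatorname{tr}(A^TB)$, and $E_{il}$ for the matrix units. Put $Q_d=[-2,2]^d$ and $Q_d'=[-\frac32,\frac32]^d$. A function is called smooth or analytic on a set if it is so on a neighborhood of that set. For a map $g=(g_i)$ on a box,

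$$\|g\|_k=\max_i\sum_{|\alpha|\le k}\sup|\partial^\alpha g_i|.$$

A weighted center is *nonsingular* if the Fréchet derivative of (3)–(5) with respect to $(X,y,S)$ is nonsingular there. An optimal solution is *strictly complementary* if $XS=0$ and $X+S\succ0$.

## 2. Preliminaries

### 2.1. Assumptions

Throughout, $j\in\{1,2\}$ and a rational $\kappa>3$ are fixed, and $\triangle b=0$, $\triangle C=0$. Put $a=(\kappa+1)/2$ and

$$W_\kappa=\begin{pmatrix}a&0&a-1\\0&1&0\\a-1&0&a\end{pmatrix}.$$

The eigenvalues of $W_\kappa$ are $1,1,\kappa$.

For $X,W\succ0$, the equation $\Phi_j(X,S)=W$ has exactly one solution $S=G_W(X)\succ0$. If $j=1$, then $G_W(X)=Z^2$, where $Z\succ0$ is the unique solution of the Lyapunov equation $X^{1/2}Z+ZX^{1/2}=2W$. If $j=2$, then $U_S^TL_X$ must be the lower triangular matrix $V$ with $V+V^T=2W$, so

$$G_W(X)=L_X^{-T}V^TVL_X^{-1}.\tag{6}$$

In both cases $G$ is analytic in $(W,X)$, respects direct sums, and equals $1/x$ for a scalar $x$ with weight $1$. Condition (5) reads $S=\mu G_W(X)$. The identity $G_{\Phi_j(X,S)}(X)=S$ shows that $D_S\Phi_j$ is invertible wherever $\Phi_j\succ0$. Hence the two forms of (5) also have equivalent linearizations.

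A *pencil* is an affine map $x\mapsto P(x)$ whose values are block diagonal, with blocks of order $1$ or $3$. Its weight $W$ has the corresponding blocks $1$ and $W_\kappa$. Where $P(x)\succ0$, the *field* of $P$ is

$$f_P(x)=\big(\partial_iP\bullet G_W(P(x))\big)_i.$$

Fields add under direct sums. For a matrix $T$, the field of $P(Tx)$ is $T^Tf_P(Tx)$.

**Definition 2.1.** Let $B=\prod_i[l_i,u_i]$ with $l_i<u_i$. Let $P$ be a pencil with at least one block of order 3, consisting of

- the *facet blocks* $x_i-l_i$ and $u_i-x_i$, each occurring at least once;
- *redundant blocks*, which are positive definite on all of $B$.

Select some of the variables. Let $C$ be diagonal, with ones at all blocks $x_i-l_i$ of the selected variables and zeros elsewhere. Let $A^1,\dots,A^m$ be a basis of the orthogonal complement of the matrices $\partial_iP$, and put $b_i=A^i\bullet P(0)$. These data, with the weight of $P$, form a *box instance*.

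The feasible set of (1) is then $P(B)$, and $W$ has condition number $\kappa$. Problem (1) is strictly feasible. So is (2), since the equations $\partial_iP\bullet S=\partial_iP\bullet C$ can be met by increasing the facet entries of $S=I$. A strictly complementary solution is obtained by taking $S=C$, the selected variables at their lower bounds, and the other variables in the interior. Thus box instances satisfy Assumptions (A1)–(A3) of [16], with $W_0=I$.

Eliminating $S$ and $y$, we see that the weighted centers correspond bijectively to the solutions of

$$f_P(x)=c/\mu,\qquad x\in\operatorname{int}B,\qquad c_i=\partial_iP\bullet C.\tag{7}$$

A center is nonsingular exactly when $Df_P(x)$ is.

### 2.2. Affine fields

The next lemma is the only place where $\kappa>3$ is used.

**Lemma 2.1.** *There is a rational pencil $P_0(\xi_1,\xi_2)$, consisting of one block of order 3, such that $P_0(0)\succ0$, the matrix $J=Df_{P_0}(0)$ is not symmetric, and the form $\xi^TJ\xi$ takes both signs.*

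*Proof.* Let $X(\xi)=I+N+N^T$, where $N=\xi_1E_{21}+\xi_2E_{32}$. Let $V$ be lower triangular with $V+V^T=2W_\kappa$, and put $M=V^TV$. Then

$$M_{12}=M_{23}=0,\qquad M_{22}=1,\qquad M_{13}=a(\kappa-1),\qquad M_{33}=a^2.$$

Let $j=2$. Since $L_{X(\xi)}=I+N+O(|\xi|^2)$, formula (6) gives $G_{W_\kappa}(X(\xi))=M-N^TM-MN+O(|\xi|^2)$. For $P_0=X$ we obtain

$$J=-2\begin{pmatrix}1&a(\kappa-1)\\0&a^2\end{pmatrix}.\tag{8}$$

The form equals $-2$ at $(1,0)$ and $2a^2(\kappa-3)>0$ at $(a,-1)$.

Let $j=1$. For $s\in\mathbb R$, let $\mathcal L_s$ be the space of $3\times3$ matrices $L$ with $L_{il}=s^{l-i}L_{li}$ for $i<l$. We parameterize it by the lower triangular entries. Consider the system

$$LL^T=X(\xi),\qquad RL+L^TR^T=2W_\kappa,\qquad L,R\in\mathcal L_s.$$

At $(s,\xi)=(0,0)$ it has the solution $(I,V)$. Its derivative there,

$$(\triangle L,\triangle R)\mapsto\big(\triangle L+\triangle L^T,\ \triangle R+\triangle R^T+V\triangle L+\triangle L^TV^T\big),$$

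is nonsingular on lower triangular pairs. Hence there is a local analytic solution $L(s,\xi)$, $R(s,\xi)$. For $s=0$, the matrix $R^TR$ equals (6).

For small $s>0$ put $D=\operatorname{diag}(1,s,s^2)$, $Y=DL$ and $Z=RD^{-1}$. Both $Y$ and $Z$ are symmetric, by the definition of $\mathcal L_s$. The leading principal minors of $Y$ are positive because $L$ is near $I$. Moreover, $Y^2=DX(\xi)D$ and $ZY+YZ=2W_\kappa$. Therefore

$$G_{W_\kappa}(DX(\xi)D)=Z^2=D^{-1}R^TRD^{-1}.$$

The field of $DX(\xi)D$ is thus $(\partial_iX\bullet R^TR)_i$, and its derivative at $\xi=0$ tends to (8) as $s\to0$. Take $P_0=DX(\xi)D$ with a small rational $s$. $\square$

**Lemma 2.2.** *Let $B\subset\mathbb R^p$ be a box and $k\ge1$. Every affine map $B\to\mathbb R^p$ is a $C^k$-limit of maps $f_P/K$, where $P$ is a rational pencil positive definite on $B$ and $K$ is a positive integer. One can require $K\to\infty$.*

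*Proof.* Let $\mathcal K$ be the set of all such limits. Taking direct sums and repeating blocks shows that $\mathcal K$ is a closed convex cone, and that $K$ can be made arbitrarily large. Below, $u$, $T$ and $\delta$ are rational, and $\delta\downarrow0$.

The field of the block $1+\delta u^Tx$, divided by $\delta$, tends to $u$. So $\mathcal K$ contains the constants.

The field of $P_0(\delta Tx)\oplus P_0(-\delta Tx)$, divided by $2\delta^2$, tends to $T^TJTx$. For $T=\xi u^T$ this is $(\xi^TJ\xi)uu^Tx$, and both signs occur. So $\mathcal K$ contains all symmetric linear maps.

Subtracting the symmetric part, we get $T^T(J-J^T)Tx\in\mathcal K$. If $T$ has rows $u_1^T,u_2^T$, this matrix is a fixed nonzero multiple of $u_1u_2^T-u_2u_1^T$. So $\mathcal K$ also contains all skew-symmetric linear maps. $\square$

## 3. Universality of the paths

Let $H:[0,1]\times\operatorname{int}Q_d\to\mathbb R^d$ be analytic. A box instance *realizes* $H$ if there are $d$ diagonal entries of $X$, written $2+z_1,\dots,2+z_d$, with the following properties.

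**(R1)** For each $\mu\in(0,1]$, the map $(X,y,S)\mapsto z$ is a bijection from the weighted centers onto the zeros of $H(\mu,\cdot)$. A center is nonsingular exactly when $D_zH$ is.

**(R2)** The inverse bijections are restrictions of one analytic map $\Psi(\mu,z)$ on $[0,1]\times\operatorname{int}Q_d$. Each $\Psi(0,z)$ is a strictly complementary optimal solution.

**Theorem 3.1.** *Let $j\in\{1,2\}$ and let $\kappa>3$ be rational. Let $F:[0,1]\times Q_d\to\mathbb R^d$ be smooth, $k\ge1$ and $\varepsilon>0$. Then some rational box instance realizes a map $H$ with*

$$\|H-F\|_k\le\varepsilon\quad\text{on }[0,1]\times Q_d',\tag{9}$$

$$\operatorname{sign}(z_i)\,(H_i-F_i)\le\varepsilon\quad\text{on }[0,1]\times\operatorname{int}Q_d,\quad i=1,\dots,d.\tag{10}$$

*If real data are allowed, one can also make all derivatives of $H-F$ of order at most $k$ vanish at one prescribed point of $[0,1]\times Q_d'$.*

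Condition (10) will serve to exclude zeros outside $Q_d'$.

For the complexity results we need to control the size of the instance. Let $\mathcal F$ be a finite set of smooth real functions, each defined on some $[0,1]\times Q_p$. A *network over $\mathcal F$* is a map with components $F_i=g_i(\mu,z_{I_i})$, $i=1,\dots,d$, where $g_i\in\mathcal F$ and $I_i$ is a tuple of distinct indices beginning with $i$. It comes with positive integer *multiplicities* $\nu_i$ satisfying

$$\sum_{l:\ i\in I_l}\nu_l\le16\,\nu_i\qquad(i=1,\dots,d).\tag{11}$$

**Theorem 3.2.** *Fix $j$, a rational $\kappa>3$, $\mathcal F$ and $\varepsilon>0$. From a network $F$ over $\mathcal F$ one can compute, in time polynomial in $\sum\nu_i$, a rational box instance of order $n=O(\sum\nu_i)$ realizing a map $H$ that satisfies (9) with $k=1$ and (10). Each $H_i$ depends only on $\mu$ and on the variables that share a tuple with $z_i$.*

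### 3.1. Gadgets

A *gadget of scale $K$* is a pencil $P(z,v)$ with inputs $z\in Q_d$ and hidden variables $v=(v_0,\dots,v_r)\in[0,2]^{r+1}$. It consists of blocks positive definite on $Q_d\times[0,2]^{r+1}$ and of the facet blocks $v_h$ and $2-v_h$. Each of these facet blocks occurs, and $v_0$ occurs exactly $K$ times. Writing $f_P=(f^z,f^v)$, we require an analytic map $v(\mu,z)$ on $[0,1]\times Q_d$ with two properties.

**(G1)** For $\mu>0$, the point $v(\mu,z)$ is the only solution in $(0,2)^{r+1}$ of $f^v(z,v)=(K/\mu,0,\dots,0)$, and $D_vf^v$ is nonsingular there.

**(G2)** The functions $v_0/\mu$, $v_1,\dots,v_r$ and $2-v_0,\dots,2-v_r$ are analytic and positive on $[0,1]\times Q_d$.

The *response* of the gadget is $\widetilde F(\mu,z)=K^{-1}f^z(z,v(\mu,z))$. It is analytic on $[0,1]\times Q_d$, since no facet block involves $z$.

Repeating all blocks equally often multiplies the scale and preserves the response. Fixing some inputs at values in $[-2,2]$ gives a gadget in the remaining inputs, whose response consists of the remaining components of $\widetilde F$.

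**Proposition 3.1.** *Every smooth $F:[0,1]\times Q_d\to\mathbb R^d$ is a $C^k$-limit of responses of rational gadgets.*

*Proof.* We begin with a standard argument for ridge functions (cf. [9]). Consider the span of the functions $1/\ell(\mu,z)$, where $\ell$ is affine and $\ell\ge1$ on $[0,2]\times Q_d$. For a linear form $\lambda$, it contains $1/(1-\delta\lambda)$ when $|\delta|$ is small. Difference quotients in $\delta$ show that its $C^k$-closure contains all powers of $\lambda$. It therefore contains all polynomials, and hence all smooth functions. So we may assume

$$F=\sum_{h=1}^r\frac{u_h}{\ell_h(\mu,z)},\qquad u_h\in\mathbb R^d.$$

On $Q_d\times[0,2]^{r+1}$ consider the affine field with $z$-part $\sum_{h\ge1}u_hv_h$, with $v_0$-component $0$, and with $v_h$-components $-\ell_h(v_0,z)$ for $h\ge1$. Lemma 2.2 gives a sequence of pencils whose fields, divided by $K$, differ from it by errors $e=(e^z,e_0,\dots,e_r)$. Here $K\to\infty$ and $\|e\|_k\to0$.

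For every $h$ append $K$ blocks $v_h$ and one block $2-v_h$. The equations in (G1) become

$$\sigma(v_0)=\frac1\mu-e_0,\qquad \sigma(v_h)=\ell_h(v_0,z)-e_h\quad(h\ge1),\tag{12}$$

where $\sigma(t)=\frac1t-\frac1{K(2-t)}$. Note that $\sigma'<0$ on $(0,2)$.

For large $K$, the function $1/\sigma$ is analytic on $[0,\frac74]$ and tends to the identity in $C^k$. Its inverse $\psi:[0,\frac32]\to[0,\frac74]$ has the same two properties, and $\psi(t)/t$ is analytic and positive. Once $\|e\|_k\le\frac13$, system (12) is equivalent to $v=T(\mu,z,v)$, where

$$T_0=\psi\Big(\frac{\mu}{1-\mu e_0}\Big),\qquad T_h=\psi\Big(\frac1{\ell_h(v_0,z)-e_h}\Big).$$

The map $T$ is analytic also at $\mu=0$ and takes values in $[0,\frac74]^{r+1}$. It tends in $C^k$ to

$$\big(\mu,\ 1/\ell_1(v_0,z),\dots,1/\ell_r(v_0,z)\big).$$

As a function of $v$, this limit has Lipschitz constant at most $\frac12$ in the norm $\max(\Lambda|v_0|,|v_1|,\dots,|v_r|)$, for a large fixed $\Lambda$. So $T$ is eventually a contraction of $[0,2]^{r+1}$, uniformly in $(\mu,z)$.

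Its unique fixed point $v(\mu,z)$ is analytic by the implicit function theorem, and the formulas for $T$ give (G2). At this point $K^{-1}D_vf^v=\operatorname{diag}(\sigma'(v_h))(I-D_vT)$ for $\mu>0$, which completes (G1).

The fixed points converge uniformly to $(\mu,1/\ell_1(\mu,z),\dots,1/\ell_r(\mu,z))$. Differentiating $v=T$ shows that they converge in $C^k$. Hence the responses $\sum_{h\ge1}u_hv_h+e^z$ tend to $F$ in $C^k$. $\square$

### 3.2. Elimination of the hidden variables

Put $\beta(t)=2t/(4-t^2)$.

**Proposition 3.2.** *Take finitely many gadgets of a common scale $K$, with responses $\widetilde F_\alpha$ and disjoint sets of hidden variables. Let the inputs of gadget $\alpha$ be a tuple $\Pi_\alpha z$ of distinct coordinates of $z\in Q_d$. Form their direct sum with one copy of each block $2\pm z_i$ and a constant block $I_3$, and select the variables $v_0$ of all gadgets. The resulting box instance realizes*

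$$H(\mu,z)=\sum_\alpha\Pi_\alpha^T\widetilde F_\alpha(\mu,\Pi_\alpha z)-\frac1K\big(\beta(z_i)\big)_i.\tag{13}$$

*Proof.* By (G1), the equations of (7) belonging to the hidden variables determine those variables uniquely. After substitution, the remaining equations are $KH=0$. The matrix $KD_zH$ is the Schur complement in $Df_P$ of the nonsingular block belonging to the hidden variables. This proves (R1).

Define $\Psi$ by $X=P(z,v(\mu,z))$ and $S=\mu G_W(X)$, with $\sum A^iy_i$ the orthogonal projection of $C-S$ onto the span of the $A^i$. By (G2), $\Psi$ is analytic up to $\mu=0$. Multiplying the $v_0$-equation by $\mu/K$ gives $\mu/v_0=1+O(\mu)$. Hence $S=C$ at $\mu=0$. There the blocks $v_0$ of $X$ vanish and all its other blocks are positive definite. This proves (R2). $\square$

### 3.3. Proofs of the theorems

*Proof of Theorem 3.1.* Choose a gadget with $\|\widetilde F-F\|_k\le\varepsilon/2$. Increase its scale until $\|\beta\|_k/K\le\varepsilon/2$ on $[-\frac32,\frac32]$. Then (13) satisfies (9). It satisfies (10) because $\beta(t)$ has the sign of $t$.

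For the last assertion, let $\pi_p(\mu,z)$ be the polynomial map of degree at most $k$ whose derivatives at the prescribed point are the coordinates of a vector $p$. Treat these coordinates as further inputs. Approximate $(F+\pi_p,0)$ within $\delta$ in $C^k$ by a gadget with $\|\beta\|_k/K\le\delta$.

Fixing $p$ and applying Proposition 3.2, we realize $H_p=F+\pi_p+e_p$, where $\|e_p\|_k\le2\delta$ on $[0,1]\times Q'_d$. The vector $\eta(p)$ of derivatives of $e_p$ at the prescribed point is continuous in $p$. By Brouwer's theorem, $p=-\eta(p)$ for some $p$ with $\|p\|_\infty\le2\delta$. For this $p$ the required derivatives vanish. Since $\|\pi_p\|_k=O(\delta)$, conditions (9) and (10) hold for small $\delta$. $\square$

*Proof of Theorem 3.2.* For each $g\in\mathcal F$, fix a rational gadget approximating $(g,0,\dots,0)$ within $\varepsilon/32$ in $C^1$. Give these gadgets a common scale $K$ with $\|\beta\|_1/K\le\varepsilon/2$ on $[-\frac32,\frac32]$. This finite list does not depend on the network.

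Attach $\nu_i$ copies of the gadget of $g_i$ to the tuple $I_i$, and apply Proposition 3.2. Divide the $i$-th component of (13) by $\nu_i$, which preserves (R1) and (R2). By (11), the gadget errors in each component then sum to at most $\varepsilon/2$. This gives (9) and (10). The claims about $n$ and about the dependence of $H_i$ follow from the construction. The $A^i$ and $b$ are computed by rational linear algebra. $\square$

## 4. Analyticity and complexity

Each theorem below holds for both $j$ and every fixed rational $\kappa>3$.

### 4.1. Behavior at the boundary point

**Theorem 4.1.** *For every odd $q\ge3$ there is a box instance with real data that has exactly one weighted center for each $\mu\in(0,1]$. These centers are nonsingular and converge to a strictly complementary solution, and*

$$\|X(\mu)-X(0)\|_F=\Theta(\mu^{1/q}).$$

*In particular, the path is not analytic at $0$ in $\mu^{1/r}$ unless $q$ divides $r$.*

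*Proof.* Apply Theorem 3.1 with $d=1$, $F=\mu-z^q$, $k=q$, $\varepsilon=\frac1{10}$ and the point $(0,0)$. By (10), $H<0$ for $z\ge\frac32$ and $H>0$ for $z\le-\frac32$. So zeros exist, and they lie in $Q'_1$. There Taylor's formula for $e=H-F$ gives

$$|e|\le\varepsilon(\mu+|z|^q),\qquad|\partial_ze|\le\varepsilon(\mu+|z|^{q-1}).$$

At a zero with $\mu>0$, the first bound forces $z>0$ and $\frac9{11}\le\mu/z^q\le\frac{11}9$. The second then gives $\partial_zH\le(-q+3\varepsilon)z^{q-1}<0$. Since every zero has negative derivative, there is only one. The remaining claims follow from (R1) and (R2), because $\Psi$ is Lipschitz on $[0,1]\times Q_1'$ and $2+z$ is an entry of $X$. $\square$

### 4.2. Finding a center and deciding uniqueness

Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

**Lemma 4.1.** *Let (9) and (10) hold with $\varepsilon\le\frac1{20}$. Suppose that, for some $\mu$, we have $F(\mu,z)=\phi(z)-z$ with $\|\phi\|_\infty\le1$. Then $z\mapsto z+H(\mu,z)$ maps $Q_d'$ into itself, and $H(\mu,\cdot)$ has a zero. Every zero lies in $Q_d'$ and satisfies $\|z-\phi(z)\|_\infty\le\varepsilon$.*

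*Proof.* At a zero, (10) gives $|z_i|\le1+\varepsilon$. The rest follows from (9) and Brouwer's theorem. $\square$

We use the problem Pure-Circuit. An instance is a set of nodes, each being the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to these rules.

- NOT: an input in $\{0,1\}$ is negated.
- NOR: the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- PURIFY (one input, two outputs): at least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

This problem is PPAD-complete even if every node is the input of exactly one gate [4, Corollary 2.3].

**Theorem 4.2.** (a) *Given a rational box instance that has a weighted center for $\mu=1$, it is PPAD-hard to approximate the matrix $X$ of some such center entrywise within $\frac1{20}$.*

(b) *It is coNP-hard to distinguish rational box instances with exactly one weighted center for every $\mu\in(0,1]$ from those with at least two for every $\mu\in(0,1]$.*

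*Proof.* In both parts we apply Theorem 3.2, with $\varepsilon=\frac1{20}$ and $\nu_i=1$, to a network $F=\phi(z)-z$.

(a) Take one variable for each node. For a gate with input variables $u$ and $u'$, define $\phi$ at the outputs by

$$\text{NOT: }1-\chi(u),\qquad\text{NOR: }(1-\chi(u))(1-\chi(u')),\qquad\text{PURIFY: }\chi(u+\tfrac16),\ \chi(u-\tfrac16).$$

A center exists by Lemma 4.1. Let $z'$ be within $\frac1{20}$ of a zero $z$. Assign $0$ to node $i$ if $z_i'\le\frac1{10}$, assign $1$ if $z_i'\ge\frac9{10}$, and assign $\bot$ otherwise.

Value $0$ implies $z_i<\frac16$, and value $1$ implies $z_i>\frac56$. Conversely, if $\phi_i(z)\in\{0,1\}$, then node $i$ receives that value. Finally, for every real $u$, either $\chi(u+\frac16)=1$ or $\chi(u-\frac16)=0$. These three facts give all the rules.

(b) Take a CNF formula in $p$ variables. Build an acyclic circuit of AND, OR and COPY gates, with fan-in and fan-out at most two, whose inputs are the $2p$ literals. Let it have $p$ outputs $s_1,\dots,s_p$, each computing the formula.

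The network has one variable for each node, and further variables $x_1,\dots,x_p$. At the literals, $\phi$ is $\chi(\pm x_i)$. At the gates it is $\chi(u)\chi(u')$, $1-(1-\chi(u))(1-\chi(u'))$ and $\chi(u)$, respectively. At $x_i$ it is

$$\chi(s_i)\big(\chi(x_i)-\chi(-x_i)\big).$$

On the cube $\|z\|_\infty\le\frac14$ we have $\phi=0$. So $z+H$ is a contraction of this cube, which therefore contains exactly one zero.

Suppose the formula is satisfiable. Let $z^*$ consist of a satisfying assignment $x_i=\pm1$ and the truth values of the nodes. Then $\phi=z^*$ on the cube $\|z-z^*\|_\infty\le\frac14$, which contains a second zero.

Suppose it is unsatisfiable, and let $z$ be any zero. Call variable $i$ true if $x_i>0$. By induction along the circuit, $\phi=0$ at every false node, so its coordinate has modulus at most $\varepsilon$. All $s_i$ are false, and hence $|x_i|\le\varepsilon$. A second induction gives $\|z\|_\infty\le\varepsilon$. So the zero is unique. $\square$

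### 4.3. Following the path to its limit

**Theorem 4.3.** (a) *For every $r\ge1$ there is a rational box instance of order $n=O(r)$ with a unique and nonsingular weighted center for each $\mu\in(0,1]$, such that one entry of $X(\mu)$ passes from above $\frac52$ to below $\frac32$ at least $2^r$ times as $\mu$ decreases from $\frac12$ to $\frac14$.*

(b) *Consider rational box instances that have exactly one weighted center for $\mu=1$, and in which this center continues to a branch of nonsingular centers, analytic on $[0,1]$, with a strictly complementary limit. On these instances it is PSPACE-hard to approximate $X(0)$ entrywise within $\frac12$.*

In (b), other branches may exist for $\mu<1$.

*Proof.* We use complex variables, each counted as two real ones.

**Step 1: a clock.** Put $\gamma(\mu)=\exp(2\pi\mathrm i\,\chi(2-4\mu))$. Choose smooth maps $\omega_1,\dots,\omega_7$ from $\mathbb C$ to the closed unit disc with

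$$\omega_l\big(\rho e^{2\pi\mathrm i\tau/7}\big)=\exp\big(2\pi\mathrm i\,\chi(\tau-l+1)\big)\qquad(\rho\ge\tfrac12,\ 0\le\tau\le7).$$

All of them equal $1$ on the disc $|\zeta-1|\le\frac14$. Fix $\Lambda\ge4$ such that $|D(\omega_1^2)|\le\Lambda/4$ and $\sum_l|D\omega_l|\le\Lambda/4$ on $Q_2$. We apply Theorem 3.2 with $\varepsilon=1/(8\Lambda)$.

For an integer $N$ with binary digits $N_0,\dots,N_r$, most significant first, define

$$F_{\zeta_0}=\gamma^{N_0}-\zeta_0,\qquad F_{\zeta_h}=\gamma^{N_h}\omega_1(\zeta_{h-1})^2-\zeta_h\quad(1\le h\le r).\tag{14}$$

At a zero of $H$ in $Q_d'$, every complex component of $F$ has modulus at most $2\varepsilon$. By induction, each $\zeta_h$ is then within $2\varepsilon$ of the unit circle. It is within $2\varepsilon$ of $1$ if $\mu\notin(\frac14,\frac12)$.

Follow a continuous branch of such zeros from $\mu=\frac12$ to $\mu=\frac14$. Each $\zeta_h$ stays within $2\varepsilon$ of the closed loop $F_{\zeta_h}+\zeta_h$ in the unit circle. Since $\omega_1$ has degree one, the winding numbers $n_h$ of these loops satisfy $n_0=N_0$ and $n_h=2n_{h-1}+N_h$. So $n_r=N$. Writing $2\pi\tau(\mu)/7$ for a suitable continuous argument of $\zeta_r$, we get

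$$|\tau(\tfrac12)|<\tfrac13,\qquad|\tau(\mu)-7N|<\tfrac13\quad(\mu\le\tfrac14).\tag{15}$$

Give $\zeta_h$ level $h$, and give the variables added in Step 3 level $r+1$. Let $\|z\|_*$ be the maximum of $\Lambda^{-\text{level}}|\cdot|$ over the complex coordinates. A component of $H-F$ involves only its own and the adjacent levels. Hence, in the induced operator norm,

$$\|D_z(H-F)\|_*\le2\varepsilon\Lambda=\tfrac14\quad\text{on }[0,1]\times Q_d'.\tag{16}$$

For (a), use the network (14) alone, with $N=2^r$ and $\nu_i=1$. Then $\|D_z(z+F)\|_*\le\frac14$. By Lemma 4.1 and (16), $z+H$ is a contraction of $Q_d'$. So the zero is unique and nonsingular. By (15), the entry $2+\operatorname{Re}\zeta_r$ oscillates as claimed.

**Step 2: a hard problem.** The following problem is PSPACE-hard [6, Observation 9 and Theorem 3]: given a circuit of NOT, controlled-NOT and Toffoli gates, an initial state and a number in binary, find the state after that many applications of the circuit. Each such gate flips a target bit if all of its at most two controls equal $1$. Conjugating by NOT gates, we may assume that the initial state is $0$.

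We may also assume that the circuit has seven layers, each consisting of gates on disjoint sets of bits. Indeed, for a circuit with $t$ gates take $t$ registers. Apply gate $i$ to register $i$ for all $i$, and then shift the registers cyclically. The shift is a product of two involutions, and each of these needs three layers of controlled-NOT gates. Now $t$ applications of the new circuit act on the first register as one application of the old circuit.

Let the seven-layer circuit have $p$ bits, and let $N$ be the required number of applications.

**Step 3: the network.** Represent bit $i$ by $w_i\in\mathbb C$, with $1$ and $-1$ standing for $0$ and $1$. If $i$ is a target in layer $l$, let $\alpha_{il}(w)$ be the product of $\chi(-\operatorname{Re}w_c)$ over its controls $c$. Otherwise let $\alpha_{il}=0$. With $\lambda=\chi(2-2\mu)$, add to (14) the components

$$F_{w_i}=\lambda\,(g_i-w_i^2)+(1-\lambda)(1-w_i),\qquad g_i=1+\sum_{l=1}^7\alpha_{il}(w)\big(\omega_l(\zeta_r)-1\big).$$

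Only finitely many functions occur, independently of the circuit. Multiplicity $p$ for the clock coordinates and $1$ for the others gives (11). So the instance is computed in polynomial time.

**Step 4: the branch.** At $\mu=1$ we have $F_{w_i}=1-w_i$. The contraction argument of Step 1 gives a unique zero, and $|w_i-1|\le2\varepsilon$ there.

Call a zero $(\mu,z)\in[0,1]\times Q_d'$ *good* if $\mu\le\frac12$, or if $|w_i-1|\le2\varepsilon$ for all $i$. The good zeros form a compact set.

At a zero in $Q'_d$ with $\mu\ge\frac12$, all $\omega_l(\zeta_r)$ equal $1$. So $D_wg=0$ and $F_{w_i}=(1-w_i)(1+\lambda w_i)$. The second factor has modulus at least $1$ when $\operatorname{Re}w_i\ge0$. By continuity, a branch in $Q_d'$ starting at $\mu=1$ keeps $|w_i-1|\le2\varepsilon$ for $\mu\ge\frac12$. It therefore consists of good zeros.

Now take a zero in $Q_d'$ with $\mu\le\frac12$, so that $|g_i-w_i^2|\le2\varepsilon$. We use the implication

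$$|u|=1,\quad|w^2-u^2|\le2\varepsilon\quad\Longrightarrow\quad\min(|w-u|,|w+u|)\le2\varepsilon,\tag{17}$$

which holds because the larger factor is at least $1$. At most one $\omega_l(\zeta_r)$ differs from $1$. A control $c$ of that layer is not one of its targets, so $g_c=1$ and $w_c$ is within $2\varepsilon$ of $\pm1$. Thus every $\alpha_{il}$ of that layer is locally constant, with value $0$ or $1$. It follows that $D_wg=0$ and $|g_i|=1$. By (17), each $w_i$ is within $2\varepsilon$ of the unit circle.

Consequently, at every good zero $z$ is interior to $Q_d'$, and $D_zF=\mathcal D+\mathcal N$. Here $\mathcal D$ multiplies each complex coordinate by $-1$ or by $-(2\lambda w_i+1-\lambda)$, and these numbers have modulus at least $1$. The map $\mathcal N$ sends each level to the next, with $\|\mathcal N\|_*\le\frac14$. By (16), $D_zH$ is nonsingular.

Compactness and the implicit function theorem now continue the branch analytically over $[0,1]$. By (R1) and (R2), the instance has the properties required in (b).

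**Step 5: the limit.** For an integer $t$, let $w^\circ(t)\in\{\pm1\}^p$ encode the state after $t$ layers, applied cyclically. Reversibility defines this also for $t<0$. For $\tau\in[t-1,t]$ and $l\equiv t\pmod 7$, put

$$w_i^\circ(\tau)=w_i^\circ(t-1)\exp\big(\pi\mathrm i\,\alpha_{il}(w^\circ(t-1))\,\chi(\tau-t+1)\big).$$

This interpolation is continuous, and it is constant within distance $\frac13$ of each integer.

For $\mu\le\frac12$ let $\delta(\mu)=\max_i|w_i(\mu)-w_i^\circ(\tau(\mu))|$. Then $\delta(\frac12)\le2\varepsilon$. Whenever $\delta(\mu)\le\frac14$, the controls of the current layer are within $\frac14$ of their values in $w^\circ(t-1)$. In that case $g_i=w_i^\circ(\tau(\mu))^2$, and (17) gives $\delta(\mu)\le2\varepsilon<\frac14$. By continuity, $\delta\le2\varepsilon$ on all of $[0,\frac12]$.

By (15), $w(0)$ is within $2\varepsilon$ of $w^\circ(7N)$. So the entries $2+\operatorname{Re}w_i(0)$ of $X(0)$, known within $\frac12$, determine the state after $N$ applications of the circuit. $\square$

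## 5. Conclusion

The optimization problems used here can be solved by inspection, and their weights have only the eigenvalues $1$ and $\kappa$. The difficulty therefore comes from the centrality condition. In particular, the restriction on the weight in [16] cannot be dropped, even if one assumes that the path is unique and replaces $\sqrt\mu$ by another fixed root of $\mu$.

The proofs use only the general properties of $G$ listed in Section 2.1, together with Lemma 2.1. They therefore apply also to $L_X^TSL_X=\mu W$ and $X^{1/2}SX^{1/2}=\mu W$, with the block $M=V^TV$ in place of $W_\kappa$. In the first case $G$ is (6). In the second, the field of $DX(\xi)D$ in Lemma 2.1 is $(\partial_iX\bullet L^{-T}ML^{-1})_i$, and its derivative at $0$ again tends to (8).

All our results concern the worst case over specially constructed data and weights. We make no claim for $\kappa\le3$, or for an arbitrary given weight of larger condition number.
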